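\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{The Directed Dominating Set problem beyond warning propagation: Long range frustration and a sharp threshold for finding the frozen nodes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
Each node of a digraph lies in all, in only some, or in none of its minimum dominating sets. Warning propagation estimates these coarse-grained states. Habibulla observed that on Erd\H{o}s--R\'enyi digraphs it stops converging at a mean connectivity of about 3.704. We ask whether a better method can go further. For $N$ nodes, mean connectivity $C$ and an explicit threshold $C_c\approx3.705$, we prove three results. (1) For $C\le C_c$, a bounded number of iterations finds the states of all but an arbitrarily small fraction of the nodes, even after an adversary has changed $o(N)$ arcs. (2) For every $C>C_c$, dropping the constraint of one random node changes the states of $\Theta(N)$ nodes in expectation. (3) For every $C>C_c$, algorithms that inspect $o(N)$ nodes per answer, and polynomials of degree $o(N)$, cannot predict the states with vanishing error. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither can any polynomial time algorithm, if $C$ is rational and an adversary may first delete $N^\delta$ arcs, for any fixed $\delta>0$. These bounds concern the states of the nodes, not the approximation of the ground state energy.\\[6pt]
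\textbf{Keywords:} directed minimum dominating set, warning propagation, backbone, long range frustration, computational threshold.
\end{abstract}

\section{Introduction}

If $i\to j$ is an arc of a digraph $G$, then $i$ is a parent of $j$ and $j$ is a child of $i$. A set of occupied nodes is dominating if every node is occupied or has an occupied parent. The size $\gamma(G)$ of a minimum dominating set (MDS) is the ground state energy. The \emph{state} of a node is $1$ if it lies in every MDS, $0$ if it lies in none, and $*$ otherwise. We write $K(G)$ for the set of nodes that lie in at least one MDS. These are the nodes that a decimation step can occupy without loss.

In the Erd\H{o}s--R\'enyi (ER) digraph $G_N$, each ordered pair of the $N$ nodes is an arc independently with probability $\alpha/N$. The mean connectivity is $C=2\alpha$. Using mean field theory and simulations, Habibulla, Zhao and Zhou \cite{hzz} found that leaf removal leaves a core when $\alpha>1.852$. Habibulla \cite{hab} derived warning propagation (WP) equations for the states and found that they stop converging at the same point, $C=3.704$. He then turned to survey propagation, and proposed long range frustration as a subject for later study.

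The failure of one iteration does not show that the states are hard to find. This paper proves lower bounds against large classes of algorithms, beginning exactly where WP stops. Let $t=t(\alpha)$ be the positive solution of
\begin{equation}\label{t}
t=\alpha\exp\{-2t-\alpha(1-e^{-t})\}.
\end{equation}
Let $\alpha_c$ be the solution, shown below to be unique, of
\begin{equation}\label{ac}
\alpha=\varphi(t(\alpha)),\qquad \varphi(t)=e^t(1/t-2+2t).
\end{equation}
Numerically, $\alpha_c\approx1.8525$ and $C_c=2\alpha_c\approx3.705$. We write whp for ``with probability tending to one''.

\begin{theorem}\label{easy}
Let $0<\alpha\le\alpha_c$, $\varepsilon>0$ and $k_N=o(N)$. There is $r=r(\alpha,\varepsilon)$ such that whp the following holds. In every digraph obtained from $G_N$ by adding or deleting at most $k_N$ arcs, $r$ iterations of WP from any initial messages give the correct states of all but $\varepsilon N$ nodes.
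\end{theorem}

Call a node \emph{exempt} if it need not be dominated, and let $G^a$ be $G$ with node $a$ exempt. For a digraph on $N$ nodes, put
\[
\chi(G)=\frac1{N^2}\sum_a|K(G)\triangle K(G^a)|.
\]

\begin{theorem}\label{chaos}
If $0<\alpha\le\alpha_c$, then $\E\chi(G_N)\to0$. If $\alpha>\alpha_c$, then $\liminf\E\chi(G_N)\ge\eta$ for some $\eta=\eta(\alpha)>0$. The lower bound also holds when the arc probability is $(\alpha+o(1))/N$.
\end{theorem}

\begin{theorem}\label{hard}
For every $\alpha>\alpha_c$ there is $\varepsilon>0$ with the following properties.

(a) Suppose that a randomized algorithm, given a node $i$, adaptively inspects the parents and children of at most $\varepsilon N$ nodes and then guesses whether $i\in K(G_N)$. For large $N$ it is wrong on at least $\varepsilon N$ nodes in expectation.

(b) For large $N$, all real polynomials $f_1,\dots,f_N$ of degree at most $\varepsilon N$ in the arc indicators satisfy $\sum_i\E(f_i-\one\{i\in K(G_N)\})^2\ge\varepsilon N$.

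(c) Let $\alpha$ be rational and $\delta>0$. An adversary of unlimited computing power sees $G_N$ and deletes at most $N^\delta$ arcs, leaving $\widetilde G$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm with input $\widetilde G$ outputs a set $\widehat K$ with $\E|\widehat K\triangle K(\widetilde G)|\le\varepsilon N$ for all large $N$ and all such adversaries.
\end{theorem}

Theorem \ref{easy} is a rigorous form of the observations in \cite{hzz,hab}. It follows the monotone iteration method used for matchings and independent sets \cite{ks,gns}, and we include it to show that the lower bounds are sharp. The main results are Theorems \ref{chaos} and \ref{hard}.

The closest earlier work is Zhou's long range frustration theory for vertex cover \cite{zhou}, revisited in \cite{lrf}. It predicts at the mean field level that, above the leaf removal threshold, fixing one vertex can fix a positive fraction of all vertices. Zhou also suggested that this makes frozen vertices hard to recognize. The chains of forced choices in Section 3.3 are the analogue of his percolation clusters. Rigorous sensitivity bounds for domination are known for worst case graphs \cite{fhy}, and the effect of small modifications has been studied in dense random graphs \cite{gzhou}. Backbones of satisfiability formulas are hard to approximate in the worst case \cite{kilby}. These results do not locate a threshold in a sparse random ensemble. Theorems \ref{easy} and \ref{hard}(c) resemble Sly's computational transition at the uniqueness threshold \cite{sly}, which concerns counting on worst case graphs of bounded degree.

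Section 2 analyzes the replica symmetric recursion and proves Theorem \ref{easy}. Section 3 proves the lower bound in Theorem \ref{chaos}. Section 4 deduces Theorem \ref{hard}, and Section 5 discusses the scope of the results.

\section{Replica Symmetry}

\subsection{General Theory on Trees}

The factor graph of $G$ has a variable $i$ and a constraint $\hat\imath$ for each node $i$. The constraint is joined to $i$ by an edge of type $\mathsf s$ (self), and to each parent of $i$ by an edge of type $\mathsf o$ (ordinary). It requires one of these variables to be occupied. Exempting a node deletes its constraint. We write $\partial$ for neighborhoods in the factor graph, and identify a constraint with its node when convenient. Put
\[
P(G)=\{a:\gamma(G^a)=\gamma(G)-1\}.
\]

With $\max\emptyset=0$, the WP equations for messages in $\{0,1\}$ are
\begin{equation}\label{wp}
m_{i\to a}=\max_{b\in\partial i\setminus a}m_{b\to i},\qquad
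m_{a\to i}=1-\max_{j\in\partial a\setminus i}m_{j\to a}.
\end{equation}
One iteration applies the first equation on all edges and then the second. We say that $a$ \emph{warns} $i$ if $m_{a\to i}=1$. On an arc $i\to j$, the first type warning of \cite{hab} is $m_{\hat\jmath\to i}=1$, and the warning from parent to child is $m_{i\to\hat\jmath}=0$. WP reads off the states by rule (i) below, which counts a warning from a node's own constraint together with those from its children.

\begin{lemma}\label{tree}
Suppose that the factor graph is a finite forest and no constraint is empty. Let $m$ be the unique solution of \eqref{wp}.

(i) A variable has state $0$ if it receives no warning. It has state $1$ if it receives at least two warnings or lies in a constraint of size one. Otherwise it has state $*$.

(ii) A constraint lies in $P$ if and only if all messages entering it are $0$. In that case every optimal solution occupies exactly one of its variables.
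\end{lemma}

\begin{proof}
Cut the edge $(i,a)$. On the side of $i$, let $\Delta_{i\to a}$ be the optimal cost with $i$ occupied minus the optimal cost with $i$ empty. On the side of $a$, let $\rho_{a\to i}$ be the extra cost of satisfying $a$. Then
\[
\Delta_{i\to a}=1-\sum_{b\in\partial i\setminus a}\rho_{b\to i},\qquad
\rho_{a\to i}=\min_{j\in\partial a\setminus i}\max(\Delta_{j\to a},0).
\]
By induction, $\rho$ is $\infty$ for constraints of size one and is $0$ or $1$ otherwise. Also $m_{i\to a}=\one\{\Delta_{i\to a}\le0\}$ and $m_{a\to i}=\one\{\rho_{a\to i}\ge1\}$. The sign of $1-\sum_{b\in\partial i}\rho_{b\to i}$ gives (i). Imposing $a$ costs $\min_{j\in\partial a}\max(\Delta_{j\to a},0)$. This equals $1$ exactly when every variable of $a$ costs one unit to occupy, which gives (ii).
\end{proof}

\subsection{Warning Propagation}

The local limit of $G_N$ is the oriented tree $\T$ in which every node has, apart from its neighbor toward the root, independent Poisson$(\alpha)$ numbers of parents and children. In its factor graph, a vertex reached by an edge of type $\mathsf s$ has Poisson$(\alpha)$ further edges of type $\mathsf o$. A vertex reached by an edge of type $\mathsf o$ has these and one edge of type $\mathsf s$.

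Suppose that the constraints at some depth send independent warnings toward the root, with probability $x$ on edges of type $\mathsf s$ and $p$ on edges of type $\mathsf o$. Put $y=e^{-\alpha p}$ and $c=\alpha(1-x)$. The variables one level up send $0$ with probabilities $y$ and $(1-x)y$ on the two types. The constraints two levels up therefore warn with probabilities
\begin{equation}\label{Phi}
\Phi(x,p)=(x',p'),\qquad x'=e^{-\alpha+cy},\qquad p'=x'y.
\end{equation}
The map $\Phi$ reverses the coordinatewise order on $[0,1]^2$, and
\begin{equation}\label{J}
J(x,p):=-D\Phi(x,p)=\alpha p'\begin{pmatrix}1&c\\ y&1+yc\end{pmatrix}.
\end{equation}
At a fixed point, $t=\alpha p$ satisfies \eqref{t}, whose right side decreases in $t$. Hence there is exactly one fixed point. Let $\lambda$ be the largest eigenvalue of $J$ there.

\begin{lemma}\label{lambda}
Equation \eqref{ac} has a unique solution $\alpha_c$. It lies in $(1,5/2)$, and $\lambda-1$ has the sign of $\alpha-\alpha_c$.
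\end{lemma}

\begin{proof}
By \eqref{t}, $te^{2t}=\alpha e^{-\alpha(1-e^{-t})}\le1/(e(1-e^{-t}))$, which forces $t<1/2$. At the fixed point $yc=\alpha e^{-t}-t$, so
\[
\det J=t^2,\qquad \det(I-J)=te^{-t}(\varphi(t)-\alpha).
\]
The smaller eigenvalue is at most $t<1$. Thus $\lambda-1$ has the sign of $\alpha-\varphi(t)$.

For $\alpha\le5/2$ we have $\alpha(1-e^{-t})<1$, so $t$ increases with $\alpha$. Since $\varphi$ decreases on $(0,1/2]$, the difference $\alpha-\varphi(t(\alpha))$ is strictly increasing in this range. It is negative at $\alpha=1$, because $\varphi(t)>\varphi(1/2)=\sqrt e$.

For $\alpha\ge5/2$, equation \eqref{t} gives $\ln(\alpha t)+2t+\alpha t\ge2\ln\alpha>1.8$. If $\alpha t<1$, then $t<0.4$ and the left side is less than $1.8$. Therefore $\alpha t\ge1>e^t(1-t)\ge t\varphi(t)$, and the difference is positive.
\end{proof}

We also have to exclude a stable oscillation below $\alpha_c$.

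\begin{lemma}\label{cycle}
If $\alpha\le\alpha_c$, then $\Phi^r(0,0)$ and $\Phi^r(1,1)$ converge to the fixed point.
\end{lemma}

\begin{proof}
The even iterates converge to the least and greatest fixed points of $\Phi^2$, and $\Phi$ interchanges these. If they differ, then by \eqref{J} they form a \emph{strict cycle}: two points $(x,p),(x',p')$ of $(0,1)^2$, interchanged by $\Phi$, with $x>x'$ and $p>p'$. We first show that every strict cycle is nondegenerate.

Let $t=\alpha p$, $t'=\alpha p'$, and define $y',c'$ from $(x',p')$. Put
\[
g=\sqrt{tt'},\quad d=\frac{t-t'}2,\quad \psi=\frac12\ln\frac x{x'},\quad
Y=\sqrt{yy'},\quad \kappa=\frac{Y(c+c')}2.
\]
All five are positive. From $t=\alpha xy'$ and $t'=\alpha x'y$ we get
\[
d=g\sinh(\psi+d),\qquad Y(c'-c)=2g\sinh\psi.
\]
The first identity implies
\[
g\Bigl(1+\frac{\psi\cosh d}{\sinh d}\Bigr)
=\frac d{\sinh d}\cdot\frac{\sinh d+\psi\cosh d}{\sinh(\psi+d)}<1.
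\]
Equation \eqref{Phi} gives $2\psi=c'y'-cy$. With the second identity this becomes $\psi=\kappa\sinh d+g\sinh\psi\cosh d$, so $\kappa\le\psi(1-g)/\sinh d$. Hence $u:=g\kappa\cosh d$ satisfies $u<(1-g)^2$. Now \eqref{J} yields
\begin{align*}
\det\bigl(I-J(x',p')J(x,p)\bigr)
&=(1-g^2)^2-g^2\bigl[(y+y')(c+c')+yy'cc'\bigr]\\
&\ge(1-g^2)^2-g^2\bigl[4\kappa\cosh d+\kappa^2\bigr]\\
&\ge(1-g^2)^2-4gu-u^2>0,
\end{align*}
because $4g(1-g)^2+(1-g)^4=(1-g^2)^2$.

By the implicit function theorem, the set of $\alpha>0$ admitting a strict cycle is open. Suppose it is nonempty, and let $\alpha_0$ be its infimum, which does not belong to it. Along a sequence $\alpha\downarrow\alpha_0$, both points of the cycle must then converge to the fixed point. Along a subsequence, their normalized difference converges to a nonzero vector $v\ge0$ with $Jv=v$. This excludes $\alpha_0=0$, where $J=0$. Thus $J$ is a positive matrix and $\lambda=1$, so $\alpha_0=\alpha_c$. Strict cycles therefore occur only for $\alpha>\alpha_c$.
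\end{proof}

\begin{proof}[Proof of Theorem \ref{easy} and of the first part of Theorem \ref{chaos}]
Let $r\ge1$. Call a variable $i$ \emph{settled} if its ball of radius $2r+1$ in the factor graph is a tree, and the messages reaching $i$ do not depend on those sent by the constraints at depth $2r+1$. By monotonicity it suffices to compare the boundary conditions ``all $0$'' and ``all $1$''. By Lemma \ref{cycle} and local convergence, we can fix $r$ so that whp all but $\varepsilon N/2$ variables of $G_N$ are settled.

Let $i$ be settled. Take any MDS and fix its values outside the ball. Each constraint at depth $2r+1$ is then either satisfied or reduced to size one. By Lemma \ref{tree}, the state of $i$ among the optimal completions is the one returned by WP. This holds for every MDS, so WP returns the true state.

The ball sizes in $G_N$ have bounded second moment. By Cauchy--Schwarz, whp every set of $O(k_N)$ vertices meets only $o(N)$ balls, and the other balls survive the changes intact. This proves Theorem \ref{easy}. Likewise, exempting $a$ does not change the state of a settled variable whose ball avoids $a$. Hence $\E\chi(G_N)\to0$.
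\end{proof}

\section{Long Range Frustration}

In this section $\alpha>\alpha_c$, so $\lambda>1$. This instability alone does not prove Theorem \ref{chaos}. The true states need not obey WP, and a perturbation that grows on the tree might stop at a sublinear size in the digraph. We argue by contradiction. We show that a small $\chi$ forces the true states to obey WP, and then that no ground state is compatible with the resulting pattern.

Assume that $\E\chi\to0$ along some sequence of sizes $N\to\infty$ and arc probabilities $\pi$ with $N\pi\to\alpha$. Excluding every such sequence proves the theorem, with a uniform $\eta$ by a diagonal argument. All limits below are taken along this sequence. Let $D_M$ be the random digraph with $M$ nodes and the same $\pi$. Throughout this section $M-N$ is an arbitrary fixed integer.

\subsection{Additivity of the Cavity Energy}

Let $\gamma(G;X,Y)$ be the optimal cost when the nodes of $X$ are exempt and those of $Y$ are forced to be occupied.

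\begin{lemma}\label{add}
Let $G=D_M$, and let $U$ be a uniformly random set of nodes of fixed size. Whp, for all disjoint $X,Y\subseteq U$,
\begin{equation}\label{additive}
\gamma(G;X,Y)=\gamma(G)-|X\cap P(G)|+|Y\setminus K(G)|.
\end{equation}
\end{lemma}

\begin{proof}
Consider three ways to add one node to $D_M$: as an isolated node, as a \emph{source} with one arc to a random node, or as a \emph{sink} with one arc from a random node. After random relabeling, the result with its new node marked is $D_{M+1}$ with a uniform marked node, conditioned on that node having the given form. This event has probability bounded away from zero. If we forget the mark, the density with respect to $D_{M+1}$ is $Z/\E Z$, where $Z$ counts the nodes of that form. Since $\operatorname{Var}Z=o((\E Z)^2)$, the unmarked result is within $o(1)$ of $D_{M+1}$ in total variation.

An isolated node changes $\chi$ by $o(1)$. Hence $\E\chi(D_M)\to0$ for every fixed $M-N$. We claim that adding a source or a sink changes both $K$ and $P$ on $o(N)$ nodes in expectation.

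A source at $a$ has the same effect on the old nodes as exempting $a$, so its effect on $K$ is bounded by $\chi$. The effect of a sink $w$ is undone by exempting $w$. The sink is a uniform node of $D_{M+1}$ conditioned on an event of probability bounded below, so the expected change of $K$ is $O(N\E\chi(D_{M+1}))=o(N)$.

For $P$, choose a random node $b$ and add two nodes $s,\ell$ with arcs $s\to\ell\to b$. The optimal cost is $2+\gamma(G^b)$ with $\ell$ occupied and $1+\gamma(G)$ with $\ell$ empty. Thus $\ell$ lies in some MDS if and only if $b\in P(G)$. The node $\ell$ is a uniform node of $D_{M+2}$ conditioned on an event of probability bounded below. By the claim for $K$, a random source or sink changes its membership in $K$ with probability $o(1)$. This proves the claim for $P$.

Now add a source at each node of $X$ and a sink at each node of $Y$, one at a time. The final digraph has domination number $|X|+\gamma(G;X,Y)$. A source at $a$ raises the domination number by $1-\one\{a\in P\}$, and a sink at $i$ raises it by $\one\{i\notin K\}$, where $P$ and $K$ refer to the current digraph. Each intermediate digraph is within $o(1)$ of some $D_{M'}$ in total variation. By the claim, the current sets differ from $P(G)$ and $K(G)$ on $o(N)$ nodes in expectation, and whp the next random node avoids these differences. Summing gives \eqref{additive}. There are only boundedly many choices of $X$ and $Y$.
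\end{proof}

\subsection{Distribution of the True Warnings}

From now on $(x,p)$ is the fixed point of $\Phi$, $y=e^{-\alpha p}$ and $q=1-(1-x)y$. Thus $x=e^{-\alpha q}$ and $0<q<1$.

We define \emph{stationary messages} on $\T$. Given the tree up to distance $r+1$, let the nodes at that distance send independent messages toward the root. A parent sends $1$ with probability $q$, and a child sends a warning with probability $p$. Propagate these inward by \eqref{wp}. The fixed point equation makes the laws consistent in $r$, so they define all inward messages on $\T$. The outward messages then follow from \eqref{wp}. Given the tree and the inward messages down to some depth, the branches below are independent, and the law of each depends only on the kind of its top edge and the inward message there. Define $K$ and $P$ on $\T$ by the rules of Lemma \ref{tree}.

\begin{lemma}\label{local}
Seen from a uniform root $o$, the marked digraph $(D_N,K,P)$ converges locally in distribution to $(\T,K,P)$. Moreover, whp either $o\notin P$ or every MDS occupies exactly one variable of $\partial\hat o$.
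\end{lemma}

\begin{proof}
Fix $r$. Call the nodes within distance $r$ of $o$ \emph{inner}, ignoring orientations. Condition on the arcs incident with them forming a given oriented tree $T$. The other nodes of $T$ are \emph{outer} parents or \emph{outer} children. Deleting the inner nodes leaves a digraph $G^\circ$ with the law of some $D_M$, in which the outer nodes are uniformly random and distinct. Write $K^\circ=K(G^\circ)$ and $P^\circ=P(G^\circ)$.

Let $S$ be a set of inner nodes and $Y$ a set of outer parents that together dominate the inner nodes. Let $X(S)$ be the set of outer children of $S$. By Lemma \ref{add}, whp the smallest dominating set that contains $Y$ and has inner part $S$ has size
\begin{equation}\label{cavity}
|S|+\gamma(G^\circ;X(S),Y)=\gamma(G^\circ)+|S|-|X(S)\cap P^\circ|+|Y\setminus K^\circ|.
\end{equation}
Let $T^*$ be $T$ with the outer parents outside $K^\circ$ and the outer children outside $P^\circ$ exempt. Up to an additive constant, \eqref{cavity} is the corresponding cost in $T^*$. The comparison remains valid when an inner node is forced or exempted. Therefore $K$ and $P$ agree with those of $T^*$ on the inner nodes, and the inner part of any MDS extends to an optimal solution of $T^*$. With $r=1$, Lemma \ref{tree}(ii) gives the last assertion.

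In $T^*$ an outer parent $j$ sends $\one\{j\in K^\circ\}$, and an outer child warns exactly when it lies in $P^\circ$. Given $G^\circ$, these messages are asymptotically independent, with means $|K^\circ|/M$ and $|P^\circ|/M$. It remains to show that these means converge in probability to $q$ and $p$.

Pass to a subsequence on which $(p_N,q_N)=(|P(D_N)|,|K(D_N)|)/N$ converges in law to some $(\bar p,\bar q)$. By the comparison with isolated nodes, the densities of $P^\circ$ and $K^\circ$ have this same limiting law for every $T$. Applying \eqref{cavity} with one more random node forced or exempted shows that they also differ from $(p_N,q_N)$ by $o(1)$ in probability.

Take $r=0$. Then $o\in P$ exactly when no parent is in $K^\circ$ and no child is in $P^\circ$. For every continuous $f$ it follows that
\[
\E[f(p_N,q_N)p_N]=\E[f(p_N,q_N)\one\{o\in P\}]
\longrightarrow\E[f(\bar p,\bar q)e^{-\alpha(\bar p+\bar q)}].
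\]
Hence $\bar p=e^{-\alpha(\bar p+\bar q)}$ almost surely. Similarly, $o\notin K$ exactly when some parent is in $K^\circ$ and no child is in $P^\circ$, so $1-\bar q=e^{-\alpha\bar p}(1-e^{-\alpha\bar q})$. Thus $(e^{-\alpha\bar q},\bar p)$ is a fixed point of $\Phi$, and uniqueness gives $(\bar p,\bar q)=(p,q)$.
\end{proof}

\subsection{Frustration of the Ground State}

Choose an MDS of $D_N$, with indicator $\sigma$. Along a subsequence, $(D_N,K,P,\sigma)$ converges locally to a marked tree $(\T,K,P,\sigma)$. In the limit $\sigma$ is dominating and vanishes outside $K$. If $o\in P$, it occupies exactly one variable of $\partial\hat o$. As a limit of uniformly rooted finite graphs, the marked tree satisfies the mass transport principle \cite{al}: for every nonnegative isomorphism invariant function $F$ of the marked tree and two nodes,
\begin{equation}\label{mtp}
\E\sum_aF(o,a)=\E\sum_aF(a,o).
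\end{equation}

A \emph{link} is a path $a,k,b,j,a'$ in the factor graph such that $a,a'\in P$ and $K\cap\partial b=\{k,j\}$. Since $b$ must be satisfied, every link has
\begin{equation}\label{link}
\sigma_k+\sigma_j\ge1.
\end{equation}
So at least half of all link ends are occupied, while a constraint in $P$ has only one occupied variable. We construct weights for which these two facts conflict.

For $a\in P$ and $k\in\partial a$, define the \emph{offspring} of $(a,k)$ to be the pairs $(a',j)$ for which there is a link $a,l,b,j,a'$ with $l\ne k$. The type of a pair is the type of its edge.

\begin{lemma}\label{gw}
If $a\in P$ and the edge $a\to k$ points toward the root, the descendants of $(a,k)$ form a two-type Galton--Watson process. Its offspring numbers have finite variance, and its mean matrix is positive with largest eigenvalue $\lambda^2$.
\end{lemma}

\begin{proof}
Let $l\in\partial a$ and $b\in\partial l\setminus a$. Since $a\in P$, it is the only constraint that warns $l$. Then $m_{l\to b}=1$ and $b$ warns nobody. So a variable $j\in\partial b\setminus l$ lies in $K$ if and only if $m_{j\to b}=1$. Also, $a'\in\partial j$ lies in $P$ if and only if it is the only constraint that warns $j$. It follows that $(a',j)$ is an offspring exactly when
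\begin{quote}
$a'$ warns $j$, and all messages entering the path $a',j,b,l,a,k$ from the side at $j,b,l,a$ are $0$.
\end{quote}
This condition involves only inward messages, which gives the branching property. By \eqref{wp}, it also implies that $a$ warns $k$.

Consider an unconditioned branch below a constraint-to-variable edge of type $\tau$. Count the edges of type $\tau'$ two levels down for which all side messages on the connecting path vanish. The expected counts are
\[
\begin{array}{c|cc}
&\tau'=\mathsf s&\tau'=\mathsf o\\ \hline
\tau=\mathsf s&\alpha xy&\alpha^2x(1-x)y\\
\tau=\mathsf o&\alpha xy^2&\alpha xy+\alpha^2x(1-x)y^2
\end{array}
\]
and this is the matrix $J$ at the fixed point. For four levels the matrix is $J^2$. With warning probabilities $\nu_{\mathsf s}=x$ and $\nu_{\mathsf o}=p$, the mean offspring matrix is therefore $(J^2)_{\tau\tau'}\nu_{\tau'}/\nu_\tau$, which is conjugate to $J^2$. The number of offspring is at most the number of edges four levels down, so its variance is finite.
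\end{proof}

Let $h$ be a positive right eigenvector of the mean matrix. For $a\in P$ and $k\in\partial a$, put
\[
W(a,k)=\limsup_{n\to\infty}\lambda^{-2n}\sum_{\text{generation $n$ of }(a,k)}h(\text{type}).
\]
This depends on $(\T,K,P)$ and not on the root. For an inward edge, the expression is the usual branching process martingale. Since $\lambda^2>1$ and the offspring variance is finite, it is bounded in $L^2$ \cite{harris}. It therefore converges almost surely to a limit with finite positive mean. This is the only use of $\alpha>\alpha_c$ in this section.

Root the factor tree at $a=\hat o$, and suppose that $a\in P$. For $k\in\partial a$, let $Z_k$ be the sum of $W(a',j)$ over the links $a,k,b,j,a'$. Then
\begin{equation}\label{rec}
W(a,k)=\lambda^{-2}\sum_{l\in\partial a\setminus k}Z_l.
\end{equation}
The event $a\in P$ says that every branch sends $0$ to $a$. Given this event, $|\partial a|-1$ is Poisson with mean $\alpha(1-q)>0$. Given also $|\partial a|$, the $Z_k$ are independent, with finite positive means depending only on the type. Hence
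\begin{equation}\label{finite}
\E\Bigl[\one\{a\in P\}\sum_{k\ne l}Z_kZ_l\Bigr]<\infty,
\end{equation}
and with positive probability at least three of the $Z_k$ are positive.

Give the link $a,k,b,j,a'$ the symmetric weight $W(a,k)W(a',j)$. Let $F(a,a')$ be $\sigma_k$ times this weight, and $0$ if there is no link. By \eqref{link}, $F(a,a')+F(a',a)$ is at least the weight. Summing over $a'$ and using \eqref{mtp} and \eqref{finite}, we obtain
\[
\E\Bigl[\one\{a\in P\}\sum_{k\in\partial a}(2\sigma_k-1)W(a,k)Z_k\Bigr]\ge0.
\]
Let $k_0$ be the unique occupied variable of $a$. By \eqref{rec}, the inner sum equals
\[
\lambda^{-2}\Bigl(2Z_{k_0}\sum_{l\ne k_0}Z_l-\sum_{k\ne l}Z_kZ_l\Bigr)
=-\lambda^{-2}\sum_{\substack{k\ne l\\ k,l\ne k_0}}Z_kZ_l,
\]
where pairs are ordered. This is never positive. It is negative whenever three of the $Z_k$ are positive, whichever variable is $k_0$. This contradiction proves Theorem \ref{chaos}. \qed

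\section{Lower Bounds for Algorithms}

We continue to assume $\alpha>\alpha_c$. We first treat algorithms that react little to a small change of the input, a principle used in \cite{vy,gjw}. We then treat general polynomial time algorithms.

\subsection{Local Algorithms and Low Degree Polynomials}

The $N$ parent sets of $G=G_N$ are independent. Obtain $G'$ by resampling the parent set of a uniform node $a$. Then $G'$ has the same law as $G$. If one of the new parents has no parent itself, it is always occupied, and $K(G')=K(G^a)$. Given $G$ and $a$, the probability of this event converges in probability to $1-\exp(-\alpha e^{-\alpha})$. By Theorem \ref{chaos} there is $\eta'>0$ such that, for large $N$,
\begin{equation}\label{resample}
\E|K(G)\triangle K(G')|\ge\eta'N.
\end{equation}

\begin{proof}[Proof of Theorem \ref{hard}(a) and (b)]
(a) Run the algorithm for node $i$ on $G$ and $G'$ with the same random bits. Let $Q$ be the set inspected in $G$, which is independent of $a$. The runs agree unless $a$, an old parent of $a$, or a new parent of $a$ lies in $Q$. These events have probabilities at most $\varepsilon$, $\sqrt{\varepsilon(\alpha+\alpha^2)}$ and $\alpha\varepsilon$. The second bound is Cauchy--Schwarz applied to the out-degrees. If $\theta$ is the expected fraction of errors, \eqref{resample} gives
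\[
\eta'\le2\theta+(1+\alpha)\varepsilon+\sqrt{\varepsilon(\alpha+\alpha^2)}.
\]

(b) Each monomial depends on at most $\varepsilon N$ parent sets. The orthogonal decomposition $f_i=\sum_Sf_{i,S}$ over the parent sets thus has only terms with $|S|\le\varepsilon N$, and
\[
\E(f_i(G)-f_i(G'))^2=\frac2N\sum_S|S|\,\E f_{i,S}^2\le2\varepsilon\,\E f_i^2.
\]
If $\theta$ is the mean squared error per node, \eqref{resample} and the triangle inequality in $L^2$ give $\sqrt{\eta'}\le2\sqrt\theta+\sqrt{2\varepsilon}(1+\sqrt\theta)$.

In both cases $\theta\ge\varepsilon$ once $\varepsilon$ is small enough.
\end{proof}

A ball of radius $(1-\delta)\ln N/\ln C$ has expected size $o(N)$. Part (a) therefore covers every message passing rule of this range, including belief propagation and survey propagation with that many parallel rounds, whatever the temperature or Parisi parameter.

\subsection{Polynomial Time Algorithms}

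We let a Boolean formula decide whether one node is exempt, and carve the required gadget out of the random digraph. Embedding a subdivided hard instance in a random graph is an idea also used in proof complexity \cite{ar}.

Let $\phi$ be a CNF formula with $n$ variables and $m$ clauses, with at most three literals per clause and at most two occurrences of each literal. Satisfiability of such formulas is NP-complete \cite{papa}. Define a digraph $F_\phi$ as follows. Each variable gives two literal nodes, joined by arcs in both directions. Each clause gives a node $c_j$, with an arc from each of its literals. There are further nodes $w_j,z_j$ for $1\le j\le m$, and arcs
\[
w_j\to z_j,\qquad z_j\to c_j,\qquad z_j\to w_{j+1}\ \ (j<m),\qquad z_1\to w_1.
\]
A dominating set meets each literal pair and each pair $\{w_j,z_j\}$. One literal per variable together with all the $z_j$ is dominating. So $\gamma(F_\phi)=n+m$, and an MDS consists of one node from each pair. If it contains $w_1$, then by induction it contains every $w_j$ and no $z_j$, so its literals satisfy $\phi$. Conversely, a satisfying assignment together with all the $w_j$ is an MDS. Thus $w_1\in K(F_\phi)$ if and only if $\phi$ is satisfiable.

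Add an arc from $w_1$ to a terminal node $a$. All total degrees are at most $4$. Replace every arc by a directed path of odd length $L$, and call the result $H$.

\begin{lemma}\label{switch}
Let $G^\circ$ be a digraph that shares only the node $a$ with $H$. On the nodes of $G^\circ$, the set $K(G^\circ\cup H)$ equals $K((G^\circ)^a)$ if $\phi$ is satisfiable, and $K(G^\circ)$ otherwise.
\end{lemma}

\begin{proof}
Consider replacing an arc $u\to v$ by $u\to u'\to v'\to v$. An old dominating set extends by adding $v'$ if $u$ is occupied, and $u'$ otherwise. A new dominating set contains $u'$ or $v'$. If it contains just one, its old part dominates the old digraph. If it contains both, its old part together with $v$ does. So the replacement raises $\gamma$ by one and preserves $K$ on the old nodes. We may therefore take $L=1$.

If $\phi$ is satisfiable, occupying $w_1$ is free, and the parts in $G^\circ$ of the optimal solutions are exactly the optimal solutions of $(G^\circ)^a$. Otherwise occupying $w_1$ costs one unit and saves at most one. Every MDS of $G^\circ$ then extends to an optimal solution. The part in $G^\circ$ of any optimal solution is an MDS of $G^\circ$, or becomes one when $a$ is added.
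\end{proof}

\begin{lemma}\label{plant}
Let $L$ be the least odd integer above $\ln^2N$, and suppose that $H$ has $v\le N^{1/3}$ nodes. The union of $G_N$ with a uniformly placed copy of $H$ is within $o(1)$ of $G_N$ in total variation, uniformly in $\phi$.
\end{lemma}

\begin{proof}
Let $\pi=\alpha/N$ and let $\Lambda$ be the likelihood ratio. It suffices to prove $\E\Lambda^2\le1+o(1)$. For a set $Q$ of arcs of $H$, let $e(Q)$ and $v(Q)$ count its arcs and nodes, and let $\operatorname{emb}(Q)$ count its embeddings in $H$. For two independent placements $H_1,H_2$,
\[
\E\Lambda^2=\E\,\pi^{-e(H_1\cap H_2)}
\le\sum_Q\frac{\pi^{-e(Q)}\operatorname{emb}(Q)}{N(N-1)\cdots(N-v(Q)+1)}
\le(1+o(1))\exp\Xi,
\]
where we used $v^2=o(N)$, split $Q$ into components, and put
\[
\Xi=\sum_{Q\ne\emptyset\text{ connected}}\operatorname{emb}(Q)\,\alpha^{-e(Q)}N^{e(Q)-v(Q)}.
\]

A connected $Q$ with $k$ arcs contains at most $k/L$ complete subdivision paths. So $k-v(Q)\le k/L-1$, and $Q$ contains at most $1+k/L$ nodes of the unsubdivided digraph. It is thus a union of at most $4(1+k/L)$ directed segments of length at most $L$. To specify $Q$ and an embedding, first choose a starting node and its image, in at most $v^2$ ways. Then explore $Q$, choosing the length of each possible segment in at most $L+1$ ways and its image in at most $4$ ways. With $B=(4L+4)^4$, there are at most $v^2B^{1+k/L}$ choices in total. Hence
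\[
\Xi\le\frac{v^2B}N\sum_{k\ge1}\Bigl(\frac{(NB)^{1/L}}\alpha\Bigr)^k=o(1),
\]
because $(NB)^{1/L}\to1$ and $\alpha>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}(c)]
Take $\varepsilon\le\eta/5$ and suppose that the algorithm exists. We may assume $\delta\le1$. Given $\phi$, put $N=(n+m)^{\lceil4/\delta\rceil}$. For large formulas, $H$ has $v\le N^{\delta/3}$ nodes. Sample a digraph $G^\circ$ with $N-v+1$ nodes and arc probability $\alpha/N$, and a uniform node $a$ in it. Let $\widetilde G_1=G^\circ\cup H$, randomly relabeled. Let $\widetilde G_0$ be the same digraph without the arc of $H$ entering $a$.

We claim that each of these is within $o(1)$ in total variation of the output of a permitted adversary. The adversary chooses a uniform embedding of $H$ in $G_N$. It deletes all arcs outside the copy that meet a node of the copy other than $a$. For $\widetilde G_0$ it also deletes the last arc of the copy. If there is no embedding, or more than $N^\delta$ deletions are needed, it does nothing.

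In the planted model of Lemma \ref{plant}, the planted embedding is uniform among all embeddings, given the digraph. For that embedding the expected number of deletions is $O(v)=o(N^\delta)$, and the deletions leave exactly the law of $\widetilde G_1$ or $\widetilde G_0$. The claim follows from Lemma \ref{plant}.

Run the algorithm on both digraphs, and let $\widehat K_1,\widehat K_0$ be the outputs restricted to $G^\circ$. Each has expected error at most $(\varepsilon+o(1))N$. The correct answer for $\widehat K_0$ is $K(G^\circ)$. By Lemma \ref{switch} and Theorem \ref{chaos},
\[
\frac1N\E|\widehat K_1\triangle\widehat K_0|\
\begin{cases}
\le2\eta/5+o(1)&\text{if $\phi$ is unsatisfiable},\\
\ge3\eta/5-o(1)&\text{if $\phi$ is satisfiable}.
\end{cases}
\]
A constant number of independent trials distinguishes the two cases with probability at least $2/3$, in time polynomial in $n+m$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.
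\end{proof}

\section{Discussion}

We have shown that the convergence threshold of warning propagation is also a threshold for the task it performs. Up to and including $C_c$, the states of almost all nodes are determined by bounded neighborhoods. At every larger connectivity, a single constraint affects a positive fraction of them on average. Consequently, inspecting $o(N)$ nodes per answer or using polynomials of degree $o(N)$ cannot extend the range of WP. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same is true of every polynomial time algorithm that tolerates $N^\delta$ deleted arcs, a much weaker requirement than WP meets below $C_c$.

The results have three limitations. First, the constants $\eta$ and $\varepsilon$ come from a proof by contradiction, and we do not know their order as $C$ decreases to $C_c$. Second, Theorem \ref{hard}(c) needs the deletions, so it does not exclude a polynomial time algorithm for the untouched digraph $G_N$. Third, hardness of the states does not imply hardness of approximating the energy. It is compatible with the good numerical performance of belief and survey propagation decimation in \cite{hzz,hab}. Our argument does not decide whether these algorithms reach the ground state energy density just above $C_c$.

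\end{document}
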